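# Online Task Assignment on Wide Trees: The Optimal Device Exponent Is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless distributed computing, the $N$ tasks of an application are assigned, over $T$ data frames, to $M$ devices with unknown speeds and channels. Kao et al. modeled this as an adversarial bandit problem and proposed MABSTA. Its regret bound grows at least linearly in $M$, as does the best bound from general semi-bandit theory, because each edge chooses among $M^2$ links. We determine how far this dependence can be improved. Every task graph without isolated tasks forces regret $\Omega(NM^{3/4}\sqrt T)$. On a star with sufficiently many leaves, and for all sufficiently long horizons, a new algorithm achieves $O(N(M\ln M)^{3/4}\sqrt T)$ against arbitrary fixed reward sequences. It estimates the value of the best assignment under each placement of the root long before that assignment can be learned. We also show that the improvement requires a very wide star, and that it is impossible on every tree if the environment reacts to the learner.

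## I. Introduction

Many distributed applications gather the outputs of a large number of tasks into one final task. The device that runs the final task, which we call the *hub*, determines which links are available to all the others. A scheduler must therefore choose a hub, although the quality of each hub depends on many assignment problems that it has not yet solved.

Kao, Wright, Krishnamachari and Bai [1] study online task assignment on general task graphs. On trees, their algorithm MABSTA has regret $O(N^{3/2}M\sqrt{T\ln M})$. Mirror descent [2] improves this to $O(NM\sqrt T)$. The remaining factor $M$ looks unavoidable, since a single edge is a bandit with $M^2$ arms, and it is unavoidable on a chain. We show that it can be beaten on a star, and we find the best exponent that any connected task graph allows.

### A. Why can more tasks make learning easier?

Suppose each hub is tried in a fraction $p$ of the frames. A given link is then observed at rate $p/M$, so its total reward is known only to within $\sqrt{MT/p}$. To compare hubs, however, we need only an average over the leaves of the best link's reward.

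Most of the estimation noise comes from the scheduler's own random choices, which can be made independent across leaves. With enough leaves, this part can be removed by deconvolution, however the rewards are correlated. The remaining error is about $\sqrt{T/p}$.

Trying a hub also has a price. Its leaves face $M$-armed bandits for $pT$ frames and lose about $\sqrt{MpT}$ each. This suggests a regret per task of
$$\sqrt{T/p}+M\sqrt{MpT},$$
which is smallest, of order $M^{3/4}\sqrt T$, at $p=M^{-3/2}$. We prove that this is the true rate, up to a factor $(\ln M)^{3/4}$.

### B. Contributions

**An example with regret sublinear in the number of devices:** On wide stars, we achieve regret $O(N(M\ln M)^{3/4}\sqrt T)$ in the model of [1]. The bound has no $\ln N$ or $\ln T$ factor, and it holds for a fixed graph as $T\to\infty$.

**A matching lower bound for every task graph:** No graph without isolated tasks allows regret $o(NM^{3/4}\sqrt T)$.

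**Limits of the example:** Against a reactive environment, every tree has minimax regret $\Theta(NM\sqrt T)$. Against fixed sequences, a polynomial saving in $M$ on a star requires $\exp(M^{\Omega(1)})$ leaves. Our algorithm uses $\exp(M^3)$ leaves, so it marks a limit of the model and is not intended for deployment.

## II. Background on Semi-Bandits and Value Estimation

In a combinatorial semi-bandit, the learner selects $m$ of $d$ coordinates and observes their rewards. Audibert, Bubeck and Lugosi [2] prove the regret bound $2\sqrt{2mdT}$, even for reactive environments. For a tree, $m=\Theta(N)$ and $d=\Theta(NM^2)$, which gives $O(NM\sqrt T)$. To our knowledge, this is the best previous upper bound for stars.

The standard lower bound embeds independent copies of the bandit of Auer et al. [3]. It gives $\Omega(NM\sqrt T)$ for graphs with a matching of linear size, but only $\Omega(N\sqrt{MT}+M\sqrt T)$ for a star. These bounds leave the exponent for wide stars between $1/2$ and $1$. Corralling one learner per hub [4] also yields a bound linear in $M$.

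The idea that an optimal value can be cheaper to estimate than an optimal decision is not new. Kong, Valiant and Brunskill [5] show this for stochastic linear contextual bandits, and Foster, Krishnamurthy and Luo [6] use a related estimator for model selection. Maiti et al., as described in [7], screen families of actions by estimated value to speed up best-arm identification. Meisami [7] shows that valuation on the cube saves a logarithmic factor, using the moment-matching method of Cai and Low [8]. Our Theorem 3 combines moment matching with a hybrid argument in the same way. These works assume stochastic rewards. Here the rewards are arbitrary, and every observation is paid for in regret.

We also use entropic mirror descent [2], fixed-share mixing [9], implicit exploration [10], and deconvolution kernels [11].

## III. Problem Formulation

We use the model of [1]. A task graph $G$ has $N$ tasks and edge set $\mathcal E$. In frame $t$, the learner chooses $x\in[M]^N$ and earns
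$$\sum_i R_i^{(x_i)}(t)+\sum_{(u,v)\in\mathcal E}R_{uv}^{(x_ux_v)}(t).$$
It observes each term of this sum, and all rewards lie in $[0,1]$. The regret is the largest expected total reward of a fixed assignment, minus the learner's expected total reward.

Let $\mathcal R(G)$ be the minimax regret when the reward sequences are fixed in advance, as in [1]. Let $\mathcal R^{\rm re}(G)$ be the minimax regret against *reactive* environments, whose rewards may depend on past assignments. Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $M$ is at least a sufficiently large absolute constant $M_0$.

The star $S_n$ has $n$ leaves and one root, task $N=n+1$. An assignment is $x=(j,k_1,\dots,k_n)$, where $j$ is the hub. Put
$$r_t(i,j,k)=\tfrac13\Big(R_i^{(k)}(t)+R_{iN}^{(kj)}(t)+\tfrac1nR_N^{(j)}(t)\Big)\in[0,1].$$
The assignment earns $3n\,r_t(x)$, where $r_t(x)=\operatorname{avg}_i r_t(i,j,k_i)$, and it reveals each $r_t(i,j,k_i)$.

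We call any such array with entries in $[0,1]$ a *table*, and write $d$ for its number of pairs $(j,k)$. We identify assignments with their incidence vectors and set $\langle u,v\rangle=\frac1n\sum_{i,j,k}u_{ijk}v_{ijk}$, so that $r_t(x)=\langle x,r_t\rangle$. Other vector operations are coordinatewise.

Let $\mathcal W$ be the convex hull of the assignments and $\bar w\equiv1/d$ its center. Drawing $x\sim w$ means drawing an assignment with mean $w$.

## IV. VISTA Algorithm

VISTA (Value-Informed Shortlist Task Assignment) has two layers. The outer layer turns the problem into one where uniform exploration is cheap. The inner layer uses this exploration to keep a shortlist of about $\sqrt M$ hubs. The parameters are
$$K=M+1,\quad J=M^3,\quad q=20\ln M,\quad \gamma=M^{-1/2},\quad \sigma=M^{5/4}\sqrt{qT},\quad B=C_0\sigma,$$
where $C_0$ is an absolute constant fixed in Lemma 3. Note that $\gamma\sigma=M^{3/4}\sqrt{qT}$.

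Every learner below starts at $w=\bar w$ and uses two operations.

- A *step* with $g\ge0$ replaces $w$ by $\arg\min_{v\in\mathcal W}\ \eta\langle v,g\rangle+\langle v,\ln(v/w)\rangle$.
- A *refresh* replaces $w$ by $(1-1/J)w+\bar w/J$.

### A. Making exploration cheap

A *scout with rate $\pi$* proposes $z_t\sim w_t$ in every frame. It sees the rewards of its proposal only when an independent coin $\chi_t\sim\mathrm{Ber}(\pi)$ equals $1$. It steps with
$$g_t=\frac{\chi_tz_t(1-r_t)}{\pi w_t+\eta},\qquad \eta=\sqrt{\frac{q\pi}{dT}}.$$
One *global scout* works on the whole table, with $d=M^2$ and rate $M^{-1/2}$. For each leaf $i$ and hub $j$, a *local scout* chooses that leaf's device under that hub, with $d=M$ and rate $M^{-3/2}$.

A *virtual assignment* $(j,k_1,\dots,k_n)$ has entries in $\{0,\dots,M\}$. Hubs and triples $(i,j,k)$ may become *retired*. Hub $0$ and all triples $(i,j,0)$ are retired from the start. A virtual assignment is executed as follows.

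- If hub $j$ is retired, play the global scout's proposal.
- Otherwise use hub $j$. Leaf $i$ uses device $k_i$, unless $(i,j,k_i)$ is retired, in which case it follows its local scout.

This defines a virtual table $\tilde r_t(i,j,k)$ with $K$ hubs and $K$ devices.

**Algorithm 1 (outer layer).** In each frame $t$:

1. All scouts draw their proposals.
2. Draw a label $\xi_t$. For $j,k\in[M]$, the labels $(0,0)$, $(j,0)$ and $(j,k)$ have probabilities $\pi_{00}=M^{-1/2}$, $\pi_{j0}=M^{-3/2}$ and $\pi_{jk}=M^{-5/2}$. With the remaining probability $1-3\gamma$, the frame is *free*.
3. Obtain a virtual assignment from Algorithm 2. In a free frame, execute it and return its rewards. If $\xi_t=(j,k)$, execute $(j,k,\dots,k)$ instead and return zeros to Algorithm 2.
4. Update the scouts. The global scout's coin is $1\{\xi_t=(0,0)\}$. The coin of a local scout of an unretired hub $j$ is $1\{\xi_t=(j,0)\}$.
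5. For each label $(j,k)$, compute $\hat S_{ijk}(t)=\sum_{s\le t}1\{\xi_s=(j,k)\}\,\tilde r_s(i,j,k)/\pi_{jk}$.
6. For each unretired hub $j$ with $\operatorname{avg}_i(\hat S_{i00}-\hat S_{ij0})\ge B$, retire $j$ and refresh the global scout.
7. For each unretired triple of an unretired hub with $\hat S_{ij0}-\hat S_{ijk}\ge B$, retire the triple and refresh local scout $(i,j)$.

### B. Keeping a shortlist

The inner layer faces the table $a_t=1\{t\text{ is free}\}\,\tilde r_t$. The *value* of hub $j$ at time $t$ is
$$V_j(t)=\operatorname{avg}_i\max_k\sum_{s\le t}a_s(i,j,k).$$

**Algorithm 2 (inner layer).** Let $m=\lceil\sqrt{3K\ln M}\,\rceil$ and $\eta=\sqrt{q/(mKT)}$. Draw a uniformly random set $\mathcal H$ of $m$ hubs. Split the frames into $J$ consecutive blocks of length at most $\lceil T/J\rceil$.

1. At the start of each block, estimate every $V_j$ from the past probes, using Lemma 4. Let $\mathrm{Top}$ be the $m$ hubs with the largest estimates, breaking ties by index.
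2. Set $o(i,j,k)=1\{j\notin\mathcal H\cup\mathrm{Top}\}$ for this block, and refresh $w$.
3. In each frame, with probability $\gamma$, *probe*: play a uniformly random assignment and store the observations.
4. Otherwise let $P=(1-\gamma)w+\gamma\bar w$, play $x\sim P$, and step with $g=x(1-a_t)/P+\eta J\,o$.

The random set $\mathcal H$ handles changes of leader. When the eventual best hub is outside $\mathrm{Top}$ for the last time, some hub in $\mathcal H$ is very likely inside it. That hub has done nearly as well so far, so it suffices to compete with one switch.

**Theorem 1.** *Let $M\ge M_0$ and $n,T\ge e^{M^3}$. For all fixed reward sequences on $S_n$, the regret of VISTA is at most*
$$C\,n\,(M\ln M)^{3/4}\sqrt T.$$

The proof is in Appendix A.

## V. Lower Bounds

**Theorem 2.** *Let $G$ have $N$ tasks, none of them isolated. If $M\ge M_0$ and $T\ge M^3$, then*
$$\text{(a)}\ \ \mathcal R(G)\ge cNM^{3/4}\sqrt T,\qquad\qquad\text{(b)}\ \ \mathcal R^{\rm re}(G)\ge cNM\sqrt T.$$

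Part (a) uses rewards that are i.i.d. over time. In part (b), a hub loses its good links after serving for a set number of frames, as it might when its battery runs low. The proof is in Appendix B. Together with Theorem 1 and [2], it gives the following.

**Corollary 1.** *For $M\ge M_0$ and $T\ge e^{M^3}$,*
$$cM^{3/4}\sqrt T\ \le\ \inf_G\frac{\mathcal R(G)}{N}\ \le\ C(M\ln M)^{3/4}\sqrt T,$$
*where $G$ ranges over trees with $N\ge2$, or over all graphs without isolated tasks. In contrast, $\mathcal R^{\rm re}(G)/N=\Theta(M\sqrt T)$ for every such tree.*

The last result, proved in Appendix C, explains why the star must be so wide.

**Theorem 3.** *If $M\ge M_0$, $T\ge M^3$ and $C\ln M\le n\le e^{c\sqrt M}$, then $\mathcal R(S_n)\ge c\,nM\sqrt{T/\ln n}$.*

For $n<C\ln M$, a single edge already gives $\Omega(M\sqrt T)$ by [3]. Hence saving a fixed power of $M$ on a star requires $n\ge\exp(M^{\Omega(1)})$.

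## VI. Conclusion

The best dependence on the number of devices in online task assignment is $M^{3/4}$, up to a factor $(\ln M)^{3/4}$. Wide stars attain it because their many leaves allow a hub to be evaluated before its assignment is learned. We have not determined the logarithmic factor or the smallest width at which the rate is reached. That width lies between $\exp(M^{1/2-o(1)})$ and $\exp(M^3)$. Whether the rate is attainable at horizons polynomial in $M$ is also open.

## Appendix A: Proof of Theorem 1

Write $\|X\|=(\mathbb E|X|^q)^{1/q}$, and note that $e^{-q}=M^{-20}$. We use three standard facts.

**(F1)** The maximum of at most $K^2$ variables has norm at most twice their largest norm. An average has norm at most the largest norm.

**(F2)** If $b\ge e\|X\|$, then $\mathbb P(|X|>b)\le e^{-q}$ and $\mathbb E(|X|-b)_+\le be^{-q}$.

**(F3)** Suppose $f_t\in[0,1]$ is determined before an independent coin $\chi_t\sim\mathrm{Ber}(\pi)$, and $\pi T\ge q$. Integrating Freedman's inequality [12] gives
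$$\Big\|\max_t\Big|\sum_{s\le t}(\chi_s/\pi-1)f_s\Big|\Big\|\le C\sqrt{qT/\pi}.$$

Applying (F3) to each coordinate of a table determined before the coins, and then (F1), yields
$$\mathbb E\max_{x,t}\Big|\sum_{s\le t}(\chi_s-\pi)a_s(x)\Big|\le C\sqrt{qT}.\tag{1}$$

### A. Proof of lemmas

**Lemma 1.** *Suppose a learner is refreshed at most $J$ times. Let $I$ be an interval beginning at the start or just after a refresh. For every assignment $x$,*
$$\sum_{t\in I}\langle w_t-x,g_t\rangle\le\frac q\eta+\frac\eta2\sum_{t\in I}\langle w_t,g_t^2\rangle.$$

**Proof:** Let $D(x,w)=\langle x,\ln(x/w)\rangle$. A step is the relative-entropy projection of $we^{-\eta g}$ onto $\mathcal W$. By the Pythagorean inequality, it increases $D(x,w)$ by at most
$$\eta\langle x,g\rangle+\langle w,e^{-\eta g}-1\rangle\le-\eta\langle w-x,g\rangle+\tfrac{\eta^2}2\langle w,g^2\rangle.$$
A refresh increases it by at most $2/J$. At the beginning of $I$ it is at most $\ln(Jd)$. Sum over $I$, using $D\ge0$ and $\ln(Jd)+2\le q$. ∎

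The next lemma is the argument of [10], adapted to our scouts.

**Lemma 2.** *Fix a scout and one of its assignments $x$. Let $\tau$ be $0$, or a stopping time at which the scout is refreshed (with $\tau=T$ if that refresh never occurs). Then*
$$\Big\|\max_{t\ge\tau}\sum_{\tau<s\le t}\big(r_s(x)-r_s(z_s)\big)\Big\|\le C\sigma.$$

**Proof:** Let $\ell_t=1-r_t$. The definition of $g_t$ gives
$$\pi\langle w_t,g_t\rangle=\chi_t\ell_t(z_t)-\eta\langle1,g_t\rangle,\qquad \pi\langle w_t,g_t^2\rangle\le\langle1,g_t\rangle.$$
By Lemma 1, with sums over $(\tau,t]$,
$$\sum\frac{\chi_s}\pi\ell_s(z_s)\le\sum\langle x,g_s\rangle+\frac q\eta+\frac{3\eta}{2\pi}\sum\langle1,g_s\rangle.\tag{2}$$

In each coordinate, put $y=\eta\chi_sz_s\ell_s/(\pi w_s)$. Then $\eta g_s\le y/(1+y)\le\ln(1+y)$, and $y$ has conditional mean $\eta\ell_s$. So $\exp\big(\eta\sum_{\tau<s\le t}(g_s-\ell_s)\big)$ is a supermartingale. The maximum $U$ of $\sum_{\tau<s\le t}(g_s-\ell_s)$ therefore satisfies $\mathbb P(U>u)\le e^{-\eta u}$, and $\|U\|\le q/\eta$.

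Use this on the right of (2), and (F3) on the left. The norm in the lemma is at most
$$\frac{2q}\eta+\frac{3\eta d}{2\pi}\Big(T+\frac q\eta\Big)+C\sqrt{qT/\pi}\le C\sqrt{qdT/\pi}.$$
Both kinds of scout have $d/\pi=M^{5/2}$. ∎

A local scout stops when its hub retires. To apply Lemma 2, we imagine that it continues with true feedback. We use the conclusion only up to the hub's retirement.

Let $\mathrm{OPT}=\max_x\sum_tr_t(x)$ and $\tilde S(x)=\sum_t\tilde r_t(x)$. The next lemma says that every virtual assignment is fairly good and that the optimum is preserved.

**Lemma 3.** *For a suitable $C_0$:*

1. *$\mathbb E\tilde S(x)\ge\mathrm{OPT}-C\sigma$ for every virtual assignment $x$.*
2. *$\mathbb E\max_x\tilde S(x)\ge\mathrm{OPT}-\sqrt T$.*

**Proof:** Let $\tilde S_{ijk}(t)=\sum_{s\le t}\tilde r_s(i,j,k)$ and $G_j(t)=\operatorname{avg}_i\tilde S_{ij0}(t)$. Thus $G_0$ is the cumulative reward of the global scout's proposals. For each label $(j,k)$, let $\epsilon_{ijk}=\max_t|\hat S_{ijk}(t)-\tilde S_{ijk}(t)|$. Since $\tilde r_t$ is determined before $\xi_t$, (F3) gives $\|\epsilon_{ijk}\|\le C\sigma$.

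*Part 1.* For $j,k\ge1$, the difference $\tilde S_{ij0}-\tilde S_{ijk}$ stops changing once the triple or its hub retires. Before the retiring frame, its estimate is below $B$. Hence
$$\tilde S_{ij0}(T)-\tilde S_{ijk}(T)\le B+1+\epsilon_{ij0}+\epsilon_{ijk}.$$
In the same way, $G_0(T)-G_j(T)\le B+1+\operatorname{avg}_i(\epsilon_{i00}+\epsilon_{ij0})$. Lemma 2 gives $\mathbb EG_0(T)\ge\mathrm{OPT}-C\sigma$. Adding these bounds proves the claim for $j\ge1$. Assignments with hub $0$ earn $G_0(T)$.

*Part 2.* Let $x^*=(j^*,k_1^*,\dots,k_n^*)$ attain OPT. Define $W$ as the sum of three terms:

- the estimation error $\operatorname{avg}_i(\epsilon_{i00}+\epsilon_{ij^*0})$;
- the average over $i$ of local scout $(i,j^*)$'s maximal regret against $k_i^*$ from time $0$;
- the global scout's maximal regret against $x^*$ after $j^*$ retires.

If $j^*$ retires at time $\tau$, then $G_0(\tau)\ge G_{j^*}(\tau)+B$ up to the first term. The second term bounds how far $G_{j^*}(\tau)$ trails $x^*$, and the third covers the remaining frames. So
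$$G_0(T)\ge\mathrm{OPT}+B-W.$$

Next let $W_i$ be $\epsilon_{ij^*0}+\epsilon_{ij^*k_i^*}$ plus local scout $(i,j^*)$'s maximal regret against $k_i^*$ after $(i,j^*,k_i^*)$ retires. Suppose $j^*$ never retires. If this triple never retires either, its virtual and true rewards agree. If it retires, the same reasoning gives
$$\tilde S_{ij^*0}(T)\ge\sum_tr_t(i,j^*,k_i^*)+B-W_i.$$

In all cases,
$$\max_x\tilde S(x)\ge\mathrm{OPT}-(W-B)_+-\operatorname{avg}_i(W_i-B)_+.$$
By Lemma 2 and (F3), $\|W\|$ and $\|W_i\|$ are at most $C_1\sigma$, with $C_1$ independent of $B$. Take $C_0=eC_1$. By (F2), the expected loss is at most $2Be^{-q}\le\sqrt T$. ∎

We now construct the value estimator. The difficulty is that two links of one leaf are never observed together, so part of the noise covariance cannot be estimated. We show that any positive semidefinite completion of the observable part suffices.

**Lemma 4.** *Fix vectors $a_1,\dots,a_T\in[0,1]^{nK}$, and let $V=\operatorname{avg}_i\max_k\sum_ta_t(i,k)$. Suppose each frame is probed independently with probability $p=\gamma/K$. In a probed frame, each leaf reveals one independent, uniformly random entry. Then there is a randomized estimator with*
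$$\mathbb P\big(|\hat V-V|>C\gamma\sigma\big)\le M^{-8}.$$

**Proof:** It suffices to estimate $v=\sqrt{p/T}\,V$ to within $C\sqrt q$. Let $\Gamma=\exp(K^{5/2})$. In Steps 1–4 we treat a group of leaves, and write $n$ for its size, with $\Gamma^3\le n\le3\Gamma^3$. Since $T\ge e^{M^3}$, it then exceeds any fixed power of $nK/p$ when $M_0$ is large.

*Step 1: completing the second moments.* Let $Q=\frac1T\sum_ta_ta_t^\top$, with $K\times K$ blocks $Q_{ii'}$. Call an entry *visible* if it lies on the main diagonal or in a block with $i\ne i'$.

Reserve each frame independently with probability $T^{-1/2}$. Importance weighting on the reserved probes gives an unbiased estimate of each visible entry, with variance at most $K^2/(p\sqrt T)$. By Chebyshev's inequality and a union bound, with probability at least $1-e^{-q}$, all these estimates are accurate to $T^{-1/8}$ and at most $2\sqrt T$ frames are reserved.

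Among positive semidefinite matrices with entries in $[0,1]$, let $Q'$ minimize the largest distance to the estimates on visible entries. The matrix $Q$ is a candidate, so $Q'$ is within $2T^{-1/8}$ of $Q$ on those entries.

Condition on a successful outcome of this step, and set $a_t=0$ in the reserved frames. This changes $v$ by at most $1$. From now on $Q$ refers to the modified vectors. Its visible entries are within $3T^{-1/8}$ of those of $Q'$, and the remaining probes are independent of $Q'$.

*Step 2: adding noise.* Define
$$Y_{ik}=\frac K{\sqrt{pT}}\sum_t1\{(i,k)\text{ is revealed at }t\}\,a_t(i,k).$$
Its mean is $\theta_{ik}=\sqrt{p/T}\sum_ta_t(i,k)$. An entry is revealed with probability $p/K$. Two entries of different leaves are revealed together with probability $p/K^2$, and two entries of one leaf never are. The covariance blocks of $Y$ are therefore
$$(1-p)Q_{ii'}\quad(i\ne i'),\qquad K\operatorname{diag}(Q_{ii})-pQ_{ii}\quad(i=i').$$

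Form $Z_i$ by adding to each $Y_i$ an independent centered Gaussian vector with covariance
$$K\big(I-\operatorname{diag}(Q'_{ii})\big)+(1-p)Q'_{ii}+I\ \succeq\ I.$$
Up to an error of $3KT^{-1/8}$ in each entry, the covariance of $Z$ is $KI+\Sigma$, where
$$\Sigma=(1-p)Q'+\operatorname{blockdiag}_i(I-pQ_{ii}).$$
Since $Q_{ii}\preceq KI$ and $pK\le1$, we have $\Sigma\succeq0$. Its diagonal entries are at most $2$. The noise thus splits into a large known isotropic part and a small correlated part.

*Step 3: Gaussian approximation.* We claim that $Z$ is within total variation $e^{-q}$ of $\mathcal N(\theta,KI+\Sigma)$. Both laws contain an independent summand $X\sim\mathcal N(0,I)$. For any measurable set $F$, the function $f(y)=\mathbb P(y+X\in F)$ has second and third derivatives along unit vectors bounded by an absolute constant.

The vector $Y-\theta$ is a sum of $T$ independent centered vectors, each of length at most $b=K\sqrt{nK/(pT)}$. Replace them one at a time by Gaussians with the same covariances. By Taylor's theorem, this changes the expectation of $f$ by at most $CTb^3$. Interpolating linearly between the two Gaussian covariance matrices changes it by at most $C(nK)^2KT^{-1/8}$. The sum of these errors is below $e^{-q}$.

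At this cost in probability, we may assume that
$$Z_i=\theta_i+\zeta_i+\sqrt K X_i,$$
where $\zeta\sim\mathcal N(0,\Sigma)$ and the $X_i$ are standard Gaussians, all independent.

*Step 4: deconvolution.* Fix an even probability density $\phi$ whose characteristic function $\hat\phi$ is smooth and supported in $[-1,1]$. The normalized square of the inverse Fourier transform of a smooth even bump on $[-\frac12,\frac12]$ is such a density. All its moments are finite.

Define a real, signed kernel $\psi$ by
$$\hat\psi(\omega)=\hat\phi(K^{-1/4}\omega)\,e^{K\omega^2/2}.$$
This function is supported in $|\omega|\le K^{1/4}$. It and its first three derivatives are bounded by $K^Ce^{K^{3/2}/2}$. Integration by parts gives $|\psi(u)|\le K^Ce^{K^{3/2}/2}(1+|u|)^{-3}$. Hence $\int(1+|u|)|\psi(u)|\,du\le e^{K^{3/2}}$, while $\int\psi=1$.

For $y\in\mathbb R^K$, let
$$h(y)=\int\max_k(y_k+u_k)\prod_k\psi(u_k)\,du.$$
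Since $\max_k|u_k|\le\prod_k(1+|u_k|)$, we have $|h(y)-\max_ky_k|\le\Gamma$.

Convolving $\psi$ with $\mathcal N(0,K)$ gives the law of $K^{-1/4}U$ with $U\sim\phi$. So, for independent $U_k\sim\phi$,
$$\Big|\mathbb Eh(y+\sqrt KX_i)-\max_ky_k\Big|\le K^{-1/4}\,\mathbb E\max_k|U_k|\le(\mathbb EU^4)^{1/4}\le C.$$

Our estimate is $\hat v=\operatorname{avg}_ih(Z_i)$. Given $\zeta$, its terms are independent, each with variance at most $2\Gamma^2+2K^2\le4\Gamma^2$. By Chebyshev's inequality, $\hat v$ is within $C$ of $\operatorname{avg}_i\max_k(\theta_{ik}+\zeta_{ik})$, except with probability $4/\Gamma\le e^{-q}$.

Removing $\zeta$ changes this average by at most $\operatorname{avg}_i\max_k|\zeta_{ik}|$, whose norm is at most $C\sqrt q$ by (F1). By (F2) and the previous steps,
$$\mathbb P\big(|\hat v-v|>C\sqrt q\big)\le4e^{-q}.$$

*Step 5: combining groups.* For one group, let $\check v=\operatorname{avg}_i\max_kY_{ik}$, now computing $Y$ from all probes of the original vectors. By (F3) and (F1), $\|\check v-v\|\le C\sqrt{qK}\le K/e$.

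Clip $\hat v$ to $[\check v-K,\check v+K]$. The clipped estimate has root mean squared error at most $2K$, and its error exceeds $C\sqrt q$ with probability at most $5e^{-q}$. By Cauchy–Schwarz,
$$\mathbb E\big(|\hat v-v|-C\sqrt q\big)_+\le2K\sqrt{5e^{-q}}\le M^{-8}.$$

Partition all the leaves into groups of the permitted sizes, and average the group estimates with weights proportional to size. The true value is the same average of the group values. By convexity, the last bound also holds for the averaged estimate. Markov's inequality finishes the proof. ∎

**Lemma 5.** *Fix a table $a$ with $K$ hubs and $K$ devices. Let $A^*$ be the largest total reward of an assignment and $\bar A$ the average over all assignments. With $\beta=1-(1-\gamma)^2\le2\gamma$, the expected reward of Algorithm 2 is at least*
$$(1-\beta)A^*+\beta\bar A-C(M\ln M)^{3/4}\sqrt T.$$

**Proof:** Each hub is probed at rate $\gamma/K$. Lemma 4 applies at the start of each block, with future entries set to zero. All $JK$ estimates are accurate to $C\gamma\sigma$, except with probability $JKM^{-8}\le1/J$.

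Let $x^*$ attain $A^*$, with hub $j^*$. We define a comparison sequence $y_t$. If $j^*\in\mathrm{Top}$ in every block, let $y_t=x^*$ throughout.

Otherwise consider the last block in which $j^*\notin\mathrm{Top}$, and let $s$ be the number of frames before it. This block and its set $\mathrm{Top}$ depend only on the probes and the estimator's randomness. They are therefore independent of $\mathcal H$. Except with probability $e^{-m^2/K}\le1/J$, some $j'\in\mathcal H$ belongs to this set $\mathrm{Top}$.

If such a $j'$ exists and all estimates are accurate, then $V_{j'}(s)\ge V_{j^*}(s)-C\gamma\sigma$. In this case let $y_t$ be an assignment attaining $V_{j'}(s)$ for $t\le s$, and $x^*$ afterwards. In the remaining cases, let $y_t=x^*$ throughout. We always have
$$\sum_ta_t(y_t)\ge A^*-C\gamma\sigma.\tag{3}$$
Except with probability $2/J$, the hub of $y_t$ is outside the shortlist in at most one block. Hence
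$$\mathbb E\sum_t\langle y_t,o_t\rangle\le4T/J.\tag{4}$$

Condition on the probes, the estimator's randomness and $\mathcal H$. This fixes $y_t$, $o_t$ and the set $\mathcal T$ of non-probe frames. We have $P\ge w/2$ and $P\ge\gamma/K^2\ge2/J$, and at most $2m$ hubs are shortlisted. For $t\in\mathcal T$, taking the expectation over the played assignment gives
$$\frac\eta2\,\mathbb E_t\langle w_t,g_t^2\rangle\le\eta\langle w_t,1/P\rangle+\eta^3J^2\langle w_t,o_t\rangle\le4\eta mK+\eta J\langle w_t,o_t\rangle,$$
where we used $\eta^2J\le1/2$. Also,
$$\mathbb E_t\langle w_t-y_t,g_t\rangle=\langle y_t-w_t,a_t\rangle+\eta J\langle w_t-y_t,o_t\rangle.$$

Apply Lemma 1 on the at most two intervals where $y_t$ is constant. The terms $\eta J\langle w_t,o_t\rangle$ cancel. Removing the conditioning and using (4),
$$\mathbb E\sum_{t\in\mathcal T}\langle y_t-w_t,a_t\rangle\le\frac{2q}\eta+4\eta mKT+4\eta T\le C(M\ln M)^{3/4}\sqrt T.$$

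By (1) and (3), $\mathbb E\sum_{t\in\mathcal T}a_t(y_t)\ge(1-\gamma)A^*-C\gamma\sigma$. The algorithm's expected reward is $\beta\bar A+(1-\gamma)\,\mathbb E\sum_{t\in\mathcal T}\langle w_t,a_t\rangle$, and the claim follows. ∎

### B. Proof of Theorem 1

**Proof:** By Lemma 3(1), the frames that are not free earn at least $3\gamma(\mathrm{OPT}-C\sigma)$ in expectation.

The scouts and retirement tests use no feedback from free frames. The table $a$ is therefore independent of the randomness of Algorithm 2, and Lemma 5 applies conditionally on $a$. By Lemma 3 and (1),
$$\mathbb EA^*\ge(1-3\gamma)\mathrm{OPT}-C\sqrt{qT},\qquad\mathbb E\bar A\ge(1-3\gamma)\mathrm{OPT}-C\sigma.$$
The total expected reward is thus at least
$$\mathrm{OPT}-C\gamma\sigma-C(M\ln M)^{3/4}\sqrt T.$$
Recall that $\gamma\sigma=M^{3/4}\sqrt{qT}$, and multiply by $3n$ to undo the normalization. ∎

## Appendix B: Proof of Theorem 2

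### A. Proof of lemma

For $f\in[0,1]$ and $D=\mathrm{KL}(P\|Q)$,
$$\mathbb E_Pf\le2(\mathbb E_Qf+D),\qquad\mathbb E_Qf\le2(\mathbb E_Pf+D).\tag{5}$$
These follow from $\mathbb E_Pg\le D+\ln\mathbb E_Qe^g$ with $g=\pm f$, since $e^f\le1+2f$ and $e^{-f}\le1-f/2$. We also use $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\Delta))\le3\Delta^2$ for $\Delta\le1/4$.

**Lemma 6.** *Let $L\ge M\ge100$ and $\Delta=\frac1{10}\sqrt{M/L}$. Among $M$ Bernoulli arms, a uniformly random one has mean $\frac12+\Delta$ and the rest have mean $\frac12$. A randomized strategy stops after $\tau\le L$ pulls, of which $\tau^*$ are on the good arm. Then $\mathbb E\tau^*\le\mathbb E\tau/4$.*

**Proof:** Let $P_k$ be the law when arm $k$ is good, and $P_0$ the law when all arms are fair. Let $\tau_k$ count the pulls of arm $k$. The chain rule gives $\mathrm{KL}(P_0\|P_k)\le3\Delta^2\mathbb E_0\tau_k$. Apply (5) to $\tau_k/L$ and to $\tau/L$, and average over $k$:
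$$\mathbb E\tau^*\le(2/M+0.06)\,\mathbb E_0\tau,\qquad\mathbb E_0\tau\le2\,\mathbb E\tau+0.06\,\mathbb E_0\tau.$$
Together these prove the claim. ∎

### B. Proof of Theorem 2

**Proof:** A minimal edge cover of $G$ consists of disjoint stars with at least $N/2$ edges in total. Give all nodes and all other edges reward zero, and use independent random environments on the stars. Regret adds over the stars, and from the viewpoint of one star the others are internal randomness. It suffices to bound the average regret per leaf on one star. We call the device of its center the hub.

For each leaf $i$ and hub $j$, choose a good device independently and uniformly. Given these choices, let $b_t(i,j,k)$ be independent Bernoulli variables, with mean $\frac12+\Delta$ on good devices and $\frac12$ elsewhere. Here $\Delta=\frac1{10}\sqrt{M/L}$, with $L$ chosen below.

Let $T_j$ count the frames with hub $j$. Lemma 6 applies to the first $\min(T_j,L)$ choices of leaf $i$ under hub $j$, since a strategy can simulate the rest of the environment.

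*(a)* Let $L=\lceil T/M^{3/2}\rceil$ and $\delta=1/(4\sqrt L)$. Let $h=0$ with probability $1/2$, and otherwise let $h$ be uniform in $[M]$. The edge reward is $\frac12(b_t(i,j,k)+c_t(j))$. The independent variables $c_t(j)\sim\mathrm{Ber}(\frac12+\delta1\{j=h\})$ are shared by all leaves.

Let $\rho_h\ge0$ be the regret per leaf given $h$, averaged over the good devices, and put
$$\alpha=\frac1{ML}\sum_j\mathbb E_0\min(T_j,L).$$
Each choice of a device that is not good costs $\Delta/2$. Lemma 6 gives $\rho_0\ge\frac38\Delta\alpha ML$.

For $h\ge1$, stop the interaction at the $L$-th use of hub $h$. Even if $c_t(j)$ is revealed for the chosen hub, the divergence from environment $0$ to environment $h$ is at most $3\delta^2\mathbb E_0\min(T_h,L)$. By (5),
$$\frac{\mathbb E_hT_h}T\le\frac{\mathbb E_h\min(T_h,L)}L\le\frac{3\,\mathbb E_0\min(T_h,L)}L.$$
Hence $\operatorname{avg}_{h\ge1}\rho_h\ge\frac12\delta T(1-3\alpha)$.

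If $\alpha\le1/6$, this is at least $T/(16\sqrt L)$. Otherwise $\rho_0\ge M^{3/2}\sqrt L/160$. Both quantities are $\Omega(M^{3/4}\sqrt T)$. All rewards can be drawn in advance, so some fixed sequences force this regret.

*(b)* Let $L=\lceil2T/M\rceil$, and use the edge rewards $b_t(i,j,k)$. Once hub $j$ has been used $L$ times, make all its links fair.

By Lemma 6, the learner's expected reward per leaf is at most $T/2+\Delta T/4$. At most $M/2$ hubs reach $L$ uses. So, for each choice of good devices, some fixed hub stays below $L$ uses with probability at least $1/2$. That hub, with its good devices, earns at least $T/2+\Delta T/2$ per leaf in expectation. The regret per leaf is at least $\Delta T/4=\Omega(M\sqrt T)$. ∎

## Appendix C: Proof of Theorem 3

**Proof:** Set
$$D=\lceil\log_2(4n)\rceil,\quad b=10D^2/M,\quad L=\lceil4T/M\rceil,\quad\Delta^2=\frac M{3000\,LD}.$$
For small enough $c$, we have $\rho:=4b\le1/2$.

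*Two priors.* Let $F(u)=1-(1-u)^M$. A polynomial within $1/10$ of $F$ on $[0,b]$ must have derivative at least $0.4M$ somewhere in $[0,1/M]$. If its degree were at most $D$, Markov's polynomial inequality would bound its derivative by $2.2D^2/b=0.22M$. So no such polynomial exists.

By the duality between best approximation and moment matching (see [8]), there are probability measures $\nu_0,\nu_1$ on $[0,b]$ with equal moments through order $D$ and $\int F\,d(\nu_1-\nu_0)\ge1/5$.

A leaf–hub pair *of type $\nu$* draws $u\sim\nu$ and makes each device good independently with probability $u$. Edge rewards are Bernoulli, with mean $\frac12+\Delta$ on good devices and $\frac12$ elsewhere. Node rewards are zero.

*The types are hard to distinguish.* Consider a strategy making $L$ pulls on one pair, and an event $A$ determined by its transcript. Let $\Lambda_k$ be the likelihood ratio, good against fair, of the observations from device $k$. With $\mathbb E_0$ denoting all devices fair,
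$$P_u(A)=\mathbb E_0\Big[1_A\prod_k\big(1+u(\Lambda_k-1)\big)\Big].$$
This is a polynomial in $u$. We bound it at complex points $z$ with $|z|=\rho$.

For $x=\Lambda-1$, put
$$\varphi(\Lambda)=1+\operatorname{Re}(z)\,x+8\rho\,(x-\ln\Lambda).$$
We have $x-\ln\Lambda\ge\frac14\min(x^2,|x|)$, and $|1+w|\le1+\operatorname{Re}w+\min(|w|^2/2,2|w|)$ for complex $w$. It follows that $\varphi(\Lambda)\ge|1+zx|$ and $\varphi(\Lambda)\ge1/2$.

Under the fair law, a pull of device $k$ increases $\varphi(\Lambda_k)$ in expectation by at most $24\rho\Delta^2$. It therefore multiplies $\prod_k\varphi(\Lambda_k)$ in expectation by at most $1+48\rho\Delta^2$. Thus $|P_z(A)|\le e^{48\rho L\Delta^2}\le2^D$. Cauchy's coefficient bound and the matching moments give
$$\Big|\int P_u(A)\,d(\nu_1-\nu_0)\Big|\le2^D\sum_{l>D}4^{-l}\le\frac1{4n}.\tag{6}$$

*Regret.* First give all pairs type $\nu_0$, independently. Some hub $h$ has $\mathbb P(T_h\ge L)\le1/4$. Change its $n$ pairs to type $\nu_1$, one at a time. The event $T_h\ge L$ is decided within $L$ pulls of the changed pair. By (6), its final probability is at most $1/2$. The learner then spends at least $T/4$ frames away from $h$ in expectation.

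Let $f_j$ be the fraction of leaves with a good device under hub $j$. By Hoeffding's inequality, $f_h\ge f_j+1/10$ for all $j\ne h$, except with probability $Me^{-n/200}\le1/100$. A frame at hub $j$ costs at least $\Delta(\max_{j'}f_{j'}-f_j)\ge0$ per leaf in expectation. The regret is therefore at least
$$\frac{n\Delta}{10}\Big(\frac14-\frac1{100}\Big)T=\Omega\big(nM\sqrt{T/\ln n}\big).$$
∎

## References

[1] Y.-H. Kao, K. Wright, B. Krishnamachari and F. Bai, "Online learning for wireless distributed computing," arXiv:1611.02830, 2016. Conference version, with P.-H. Huang, in *IEEE INFOCOM*, 2020.

[2] J.-Y. Audibert, S. Bubeck and G. Lugosi, "Regret in online combinatorial optimization," *Mathematics of Operations Research*, 2014.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[4] A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire, "Corralling a band of bandit algorithms," *COLT*, 2017.

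[5] W. Kong, G. Valiant and E. Brunskill, "Sublinear optimal policy value estimation in contextual bandits," *AISTATS*, 2020.

[6] D. J. Foster, A. Krishnamurthy and H. Luo, "Model selection for contextual bandits," *NeurIPS*, 2019.

[7] A. Meisami, "Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity," arXiv:2612.11476, 2026.

[8] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 2011.

[9] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, 1998.

[10] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," *NeurIPS*, 2015. The estimator is due to T. Kocák, G. Neu, M. Valko and R. Munos, *NeurIPS*, 2014.

[11] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, 1990.

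[12] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 1975.
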